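# A Short Achievability Proof for Message and State Cooperation with Strictly Causal State Information at the Relay

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short proof is given of the rate obtained by Li, Simeone and Yener for the discrete memoryless relay channel with conferencing links and strictly causal state information at the relay. The full rate is recovered, for arbitrary conferencing capacities. The original scheme splits both the message and the state description, repeats the message in every block, and decodes all blocks jointly. Here, a hash of the message is followed by a hash of the state description, and the string is cut to a length that the destination can decode directly. This single operation allocates both conferencing links, and each message is then decoded from two adjacent blocks. No coding theorem or covering lemma is invoked, and no rate split has to be optimized. The argument also applies to the Gaussian model with jointly Gaussian inputs and positive state and compression-noise variances.

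## I. INTRODUCTION

A terminal that measures the fading or interference on a wireless link usually learns it too late to adapt its signal. In a network, such strictly causal state information can still be valuable. As Lapidoth and Steinberg showed for multiple access channels (MACs) [3], it may pay to describe past states to the receiver.

Li, Simeone and Yener [1] studied this effect when only a relay observes the state, and the source and relay confer over finite-capacity links in the sense of Willems [4]. Their main result is an achievable rate [1, Proposition 1], which supplies the direct parts of their capacity results. Its proof, given in the companion paper [2], follows noisy network coding [5]. The message and the compression indices are each split into shared and private parts. One long message is sent in all blocks, and the decoder searches over whole sequences of compression indices. Reference [2] also analyzes a block Markov scheme with backward decoding, but with a restricted test channel and an additional constraint.

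In related work, references [6], [7] attain noisy network coding rates with short messages and backward decoding. Reference [8] does so for a state-dependent MAC in which one encoder knows the state non-causally, using a four-step backward decoder and Fourier–Motzkin elimination. Reference [9, Theorem 5] gives an inner bound for a closely related MAC with a common message.

In this work, we prove the rate of [1] without joint decoding of all blocks, backward decoding, or elimination of auxiliary rates. The relay sends a *tag* that is short enough to be decoded while the source's private signal is treated as noise. The tag is a prefix of a message hash followed by a state hash. With this ordering, the bits exchanged by conferencing always form the beginning of the tag, so they can index the cooperative codeword.

The other ingredients are known. Forwarding bin indices of the previous block is due to Cover and El Gamal [10]. Decoding the relay codeword first, and then the message without resolving the compression index, is the two-step form of compress-and-forward [11], [12, Sec. 16.7], which is the closest earlier argument. Lemma 1 is Shannon's threshold bound [13]. Lemma 2 is the argument of Yassaee, Aref and Gohari [14] for the likelihood encoder (see also [15]). Both are proved below. Our contribution is the truncated tag, which lets this two-step argument handle both conferencing links at once.

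*Notation*: Logarithms are to base 2. Boldface letters are sequences of length $n$. Expressions such as $p(\mathbf y|\mathbf u)$ denote products $\prod_i p(y_i|u_i)$ of single-letter distributions.

## II. SYSTEM MODEL

We recall the model of [1]. Alphabets are finite, except in Section V. The states $S_i$ are i.i.d. with law $p(s)$ and independent of the uniform message $W$. A memoryless channel $p(y|s,x,x_R)$ carries the source input $X$ and the relay input $X_R$ to the destination. The source-to-relay and relay-to-source links have capacities $C_{SR}$ and $C_{RS}$.

*Definition 1:* A code of length $N$ has the following deterministic components.

1) Conferencing symbols $F_i=F_i(W,G^{i-1})$ from the source and $G_i=G_i(S^{i-1},F^{i-1})$ from the relay, whose alphabets satisfy
$$\sum_{i=1}^N\log|\mathcal F_i|\le NC_{SR},\qquad \sum_{i=1}^N\log|\mathcal G_i|\le NC_{RS}. \tag{1}$$

2) Channel inputs $X_i=f_i(W,G^i)$ and $X_{R,i}=f_{R,i}(S^{i-1},F^i)$.

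3) An estimate $g(Y^N)$ of $W$.

A rate is achievable if there are codes of at least that rate whose average error probability vanishes as $N\to\infty$.

## III. ACHIEVABLE SCHEME AND ERROR ANALYSIS

This section states and proves the main result of [1].

*Proposition 1:* For the discrete memoryless channel of Section II, every non-negative rate below
$$R=\max_{\mathcal P}\ \min\begin{pmatrix} I(X;Y|X_R,V,U)+C_{SR},\\ I(X,X_R,V;Y)-I(V;S|X_R,U),\\ I(X,X_R,V;Y|U)+C_{SR}+C_{RS}-I(V;S|X_R,U)\end{pmatrix} \tag{2}$$
is achievable, where $\mathcal P$ consists of the distributions
$$p(s)\,p(u)\,p(x|u)\,p(x_R|u)\,p(v|s,x_R,u)\,p(y|s,x,x_R). \tag{3}$$

### A. The Rate Conditions

Fix $p\in\mathcal P$ and a rate $r\ge0$ below all three terms in (2). Put
$$\begin{aligned} I_1&=I(U,X_R;Y), & I_2&=I(X_R;Y|U),\\ I_3&=I(X;Y|U,X_R,V), & I_4&=I(X,V;Y|U,X_R),\\ J&=I(V;S|U,X_R), & K&=\min(I_1,\ I_2+C_{SR}+C_{RS}). \end{aligned}$$
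Up to a small slack, $J$ will be the compression rate and $K$ the rate of the tag.

By the chain rule, $I_1+I_4=I(U,X,X_R,V;Y)$ and $I_2+I_4=I(X,X_R,V;Y|U)$. The last two terms of (2) therefore give $r<I_4-J+K$.

The Markov chain $V\leftrightarrow(S,U,X_R)\leftrightarrow Y$ gives $I_4-I_3=I(V;Y|U,X_R)\le J$, so also $r<I_3+K$. Together with the first term of (2), this shows that for some $\delta>0$,
$$r+5\delta\le I_3+\min(K,C_{SR}),\qquad r+5\delta\le I_4-J+K. \tag{4}$$

### B. Two Elementary Bounds

For $m=1,\dots,4$, write $I_m=I(A_m;Y|D_m)$ as displayed above, with $D_1$ constant. Sequences $(\mathbf a,\mathbf d,\mathbf y)$ of values of $(A_m,D_m,Y)$ *pass test $m$* if
$$p(\mathbf y|\mathbf a,\mathbf d)>2^{n(I_m-\delta)}\,p(\mathbf y|\mathbf d). \tag{5}$$
The first lemma will reject wrong codewords, and the second will accept the correct ones.

*Lemma 1:* Fix $\mathbf y$ and $\mathbf d$ with $p(\mathbf d)>0$, and draw $\mathbf A\sim p(\mathbf a|\mathbf d)$. Then $(\mathbf A,\mathbf d,\mathbf y)$ passes test $m$ with probability at most $2^{-n(I_m-\delta)}$.

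*Proof:* The mean of $p(\mathbf y|\mathbf A,\mathbf d)$ is $p(\mathbf y|\mathbf d)$. Apply Markov's inequality. ∎

*Lemma 2:* Let $\mathbf Z=(\mathbf U,\mathbf X_R,\mathbf X,\mathbf S,\mathbf Y)$ be i.i.d. according to $p$, and let $M=\lceil2^{n(J+\delta)}\rceil$. Given $\mathbf Z$, draw $\mathbf V(1),\dots,\mathbf V(M)$ independently from $p(\mathbf v|\mathbf U,\mathbf X_R)$. Choose $L=l$ with probability proportional to
$$\rho_l=\frac{p(\mathbf V(l)|\mathbf S,\mathbf U,\mathbf X_R)}{p(\mathbf V(l)|\mathbf U,\mathbf X_R)}, \tag{6}$$
taking $L=1$ if all weights vanish. Then $(\mathbf Z,\mathbf V(L))$ passes all four tests with probability tending to 1 as $n\to\infty$.

*Proof:* Let $\chi_l$ indicate that $(\mathbf Z,\mathbf V(l))$ passes all four tests. Given $\mathbf Z$, the weights are independent with mean 1. Use symmetry, and then Jensen's inequality conditionally on $(\mathbf Z,\mathbf V(1))$. With $0/0=0$, this gives
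$$\mathbb E[\chi_L]\ \ge\ M\,\mathbb E\!\left[\frac{\chi_1\rho_1}{\rho_1+\dots+\rho_M}\right]\ \ge\ \mathbb E\!\left[\frac{\chi_1\rho_1}{1+\rho_1/M}\right]\ =\ \mathbb E_p\!\left[\frac{\chi_1}{1+\rho_1/M}\right].$$
In the last expectation $(\mathbf Z,\mathbf V(1))$ is i.i.d. according to (3), because the factor $\rho_1$ turns $p(\mathbf v|\mathbf u,\mathbf x_R)$ into $p(\mathbf v|\mathbf s,\mathbf u,\mathbf x_R)$.

Under that law, the law of large numbers gives $\frac1n\log\frac{p(\mathbf Y|\mathbf A_m,\mathbf D_m)}{p(\mathbf Y|\mathbf D_m)}\to I_m$ and $\frac1n\log\rho_1\to J$ in probability. Hence $\chi_1\to1$ and $\rho_1/M\to0$ in probability, and the last expectation tends to 1. ∎

### C. Achievable Scheme: Cooperation Through a Truncated Tag

We send $b$ independent messages $W_1,\dots,W_b$, each uniform on $\lceil2^{nr}\rceil$ values, in $b+1$ blocks of length $n$. The last block carries a dummy message $W_{b+1}=1$. Set
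$$c_1=\lfloor nC_{SR}\rfloor,\qquad c_2=\lfloor nC_{RS}\rfloor,\qquad k=\max\big(0,\lfloor n(K-2\delta)\rfloor\big).$$
A *tag* is a string $t\in\{0,1\}^k$. Its *head* $h(t)$ consists of its first $\min(k,c_1+c_2)$ bits.

*Codebooks:* Each block has its own independent codebook, and we suppress the block index. For all heads $h$, tags $t$, messages $w$ and indices $l\in\{1,\dots,M\}$, draw
$$\begin{aligned} \mathbf u(h)&\sim p(\mathbf u), & \mathbf x_R(t)&\sim p\big(\mathbf x_R\,|\,\mathbf u(h(t))\big),\\ \mathbf x(h,w)&\sim p\big(\mathbf x\,|\,\mathbf u(h)\big), & \mathbf v(t,l)&\sim p\big(\mathbf v\,|\,\mathbf u(h(t)),\mathbf x_R(t)\big), \end{aligned}$$
together with uniform hashes $\alpha(w)\in\{0,1\}^{c_1}$ and $\beta(l)\in\{0,1\}^k$. All draws are independent apart from the conditioning shown. Define
$$\tau(w,l)=\text{the first $k$ bits of the concatenation }\alpha(w)\,\beta(l). \tag{7}$$

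*Encoding:* Let $T_1$ be the all-zero tag. In block $j$, the relay knows a tag $T_j$ and sends $\mathbf x_R(T_j)$. The source knows its head and sends $\mathbf x(h(T_j),W_j)$. Once the block is over, the relay knows its states and selects an index $L_j$ among the words $\mathbf v(T_j,l)$ by rule (6). The next tag is
$$T_{j+1}=\tau(W_j,L_j).$$

*Conferencing:* At the first instant of block $j+1$, the source sends $\alpha(W_j)$ and the relay sends the first $\min(k,c_2)$ bits of $\beta(L_j)$. The relay then knows $T_{j+1}$, and the source knows its head. This exchange uses only past states and satisfies (1).

*Decoding:* Let $\mathbf y_j$ be the output of block $j$. The destination takes two steps, and declares an error if a search has no unique answer.

1) For each $j\le b+1$, it finds the tag $\hat T_j=t$ for which $(\mathbf u(h(t)),\mathbf x_R(t),\mathbf y_j)$ passes tests 1 and 2.

2) For each $j\le b$, with $t=\hat T_j$ and $h=h(t)$, it finds the message $w$ such that, for some $l$, we have $\tau(w,l)=\hat T_{j+1}$ and $(\mathbf u(h),\mathbf x_R(t),\mathbf x(h,w),\mathbf v(t,l),\mathbf y_j)$ passes tests 3 and 4.

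### D. Probability of Error

*Proof of Proposition 1:* Fix a block $j$. The pair $(T_j,W_j)$ is independent of this block's codebook and states, so we may condition on its value $(t,w)$. Write $h=h(t)$, $L=L_j$ and $\mathbf y=\mathbf y_j$.

The words $\mathbf u(h),\mathbf x_R(t),\mathbf x(h,w)$, the states and the output are jointly i.i.d. according to $p$. The words $\mathbf v(t,l)$ and this block's hashes play no part in producing $\mathbf y$. Thus Lemma 2 applies, and the correct words pass all four tests with probability tending to 1.

There are four kinds of wrong candidate. For each, Lemma 1 and the union bound control the probability that one is accepted.

*i) A tag $t'$ with a different head.* Such tags exist only if $k>0$. The pair $(\mathbf u(h(t')),\mathbf x_R(t'))$ is independent of $\mathbf y$. Since $K\le I_1$, test 1 gives the bound
$$2^{k}\,2^{-n(I_1-\delta)}\le2^{-n\delta}.$$

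*ii) A tag $t'\ne t$ with the same head.* Such tags exist only if $k>c_1+c_2$. Given $(\mathbf u(h),\mathbf y)$, the word $\mathbf x_R(t')$ has law $p(\mathbf x_R|\mathbf u)$. Since $K\le I_2+C_{SR}+C_{RS}$, test 2 gives
$$2^{k-c_1-c_2}\,2^{-n(I_2-\delta)}\le4\cdot2^{-n\delta}.$$

*iii) A pair $(w',L)$ with $w'\ne w$.* The hashes are independent of the codewords, $\mathbf y$ and $L$. Given all of these, $\tau(w',L)=\tau(w,L)$ has probability $2^{-\min(k,c_1)}$. Given $(\mathbf u(h),\mathbf x_R(t),\mathbf v(t,L),\mathbf y)$, the word $\mathbf x(h,w')$ has law $p(\mathbf x|\mathbf u)$, which equals $p(\mathbf x|\mathbf u,\mathbf x_R,\mathbf v)$ by (3). Test 3 and (4) give
$$2^{nr}\,2^{-\min(k,c_1)}\,2^{-n(I_3-\delta)}\le2\cdot2^{-n\delta}.$$

*iv) A pair $(w',l)$ with $w'\ne w$ and $l\ne L$.* Fix $w'$ and $l$. Given the codewords, $\mathbf y$ and any value $L\ne l$, the event $\tau(w',l)=\tau(w,L)$ has probability $2^{-k}$. After extracting this factor, drop the requirement $L\ne l$, which only enlarges the event. Given $(\mathbf u(h),\mathbf x_R(t),\mathbf y)$ alone, the pair $(\mathbf x(h,w'),\mathbf v(t,l))$ has law $p(\mathbf x|\mathbf u)p(\mathbf v|\mathbf u,\mathbf x_R)=p(\mathbf x,\mathbf v|\mathbf u,\mathbf x_R)$. Test 4 and (4) give
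$$2^{nr}M\,2^{-k}\,2^{-n(I_4-\delta)}\le4\cdot2^{-n\delta}.$$

Suppose that in every block the correct words pass and none of these four events occurs. Then step 1 recovers every tag, and step 2 recovers every message. For fixed $b$, the average error probability therefore vanishes as $n\to\infty$.

Realize the relay's random choices by one independent uniform seed per block. Some value of the codebooks and seeds does at least as well as the average, and fixing it yields a code as in Definition 1. Lengths not divisible by $b+1$ are handled by at most $b$ idle channel uses. The rate tends to $rb/(b+1)$, and $b$ is arbitrary. ∎

*Remark 1:* Section III-A uses the second term of (2) only through $r<I(U,X,X_R,V;Y)-J$. The proof therefore also gives the form stated in [2, Proposition 2], where $U$ appears in that term. □

*Remark 2:* The truncation in (7) replaces rate splitting. Message bits enter the tag first, then state bits shared with the source, and finally state bits known only to the relay. The same code and the same four bounds apply wherever the cut falls. A candidate $(w,l)$ with the correct message and $l\ne L$ is harmless, so no constraint for decoding the compression index appears. □

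## IV. A SPECIAL CASE

We illustrate the scheme on the channels of [1, Proposition 3].

*Example 1:* Let $C_{SR}=C_{RS}=0$, and suppose that $H(Y|X,X_R,S)=H(S|X,X_R,Y)=0$ for all product input distributions. Heads are now empty, and the tag is just the state hash. With $U$ constant and $V=S$, we have $K=I(X_R;Y)$ and
$$I_3=H(Y|X_R,S),\qquad I_4-J+K=I(X,X_R,S;Y)-H(S)=I(X,X_R;Y).$$
The minimum of these two quantities, maximized over $p(x)p(x_R)$, is the capacity found in [1]. With the same auxiliaries, the backward decoding scheme of [2] requires $I(X_R;Y|X)\ge H(S|Y)$ [2, Remark 3]. The present scheme has no such requirement.

## V. GAUSSIAN MODEL

Since the tests involve only likelihood ratios, the Gaussian model of [1] needs no discretization. Let $Y=X+X_R+S+Z_0$, where $S\sim\mathcal N(0,P_S)$ and $Z_0\sim\mathcal N(0,N_0)$ are independent, $P_S>0$ and $N_0\ge0$. The source and relay have average power limits $P$ and $P_R$.

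*Corollary 1:* Let $(U,X,X_R)$ be jointly Gaussian and independent of $(S,Z_0)$, with $X\leftrightarrow U\leftrightarrow X_R$, $\mathbb E[X^2]<P$ and $\mathbb E[X_R^2]<P_R$. Let $V=S+Q$, where $Q\sim\mathcal N(0,P_Q)$ is independent of these variables and $P_Q>0$. Then every non-negative rate below the minimum in (2) is achievable.

*Proof:* The conditional laws in (5) and (6) are nondegenerate Gaussians, and their log-density ratios are integrable. Section III thus applies with densities. To meet the power limits, let an encoder send zeros whenever its codeword exceeds its limit. By the law of large numbers, the probability that this happens in any of the $b+1$ blocks tends to zero. The codebooks and seeds are fixed after this modification. ∎

## VI. CONCLUDING REMARKS

The full rate of Li, Simeone and Yener follows from one truncated string, four threshold tests and two short lemmas. Each tag is decoded from a single block and each message from two, so the error analysis takes place within one block. Message repetition, optimization over rate splits and the search over sequences of compression indices are all unnecessary for this result. The rate itself is unchanged, and we make no claim about its optimality beyond the cases settled in [1].
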